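# A NEARLY TIGHT LOWER BOUND FOR RANDOMIZED INTERIOR-POINT METHODS WITH INEXACT NEWTON SYSTEMS IN SYMMETRIC CONE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based interior-point methods (IPMs) solve linear problems over a symmetric cone of rank $r$ with about $\sqrt r$ Newton systems. We show that no kernel function, step size rule or randomization improves this exponent in the following model. The algorithm sees the constraint operator only through products with vectors and through Newton systems solved to relative accuracy $\delta$, one right-hand side per call. On the product of a semidefinite cone of order $n$ and one Lorentz cone, every randomized algorithm needs $\sqrt n/((\log n)^{10}\log\frac n\delta)$ calls in the worst case, even to reach half of the optimal value. For inverse polynomial $\delta$ this is tight up to logarithmic factors. The same lower bound holds for semidefinite optimization when the scalings are balanced, as Nesterov–Todd scalings in large neighborhoods are.

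## 1. Introduction

We study the number of Newton systems needed to solve

$$\max\{\langle c,x\rangle : x\in\mathcal E,\ I+x\succeq0,\ \|Rx\|\le1\},\tag{1.1}$$

where $\mathcal E$ is the space of traceless symmetric $n\times n$ matrices, $c\in\mathcal E$ is a unit vector, and $R$ is a positive definite operator on $\mathcal E$. This is a linear problem over a symmetric cone of rank $r=n+2$. We also study the semidefinite optimization (SDO) problem

$$\max\{\langle c,x\rangle : x\in\mathcal L,\ I+x\succeq0\},\tag{1.2}$$

where $\mathcal L$ is a subspace of $\mathcal E$. In both problems $x=0$ is the analytic center.

Peng et al. ([12]) and Bai et al. ([3]) used kernel functions to bring large-update methods for linear optimization (LO) down to $O(\sqrt n\log n\log\frac n\epsilon)$ iterations. Cho ([4]) reached this bound with an exponential kernel and proposed extensions to SDO and symmetric cones. Over symmetric cones the best kernel-based bounds have the same form, with $r$ in place of $n$ ([18]). Other methods need fewer iterations when there are few variables ([8, 15]) or when the data form an M-matrix ([19]).

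The classical lower bounds restrict the moves of the algorithm. Todd and Ye ([16]) proved an $\Omega(n^{1/3})$ bound for a class of long-step methods. Deza et al. ([6]) obtained nearly $\sqrt n$ for methods that stay close to the central path. The exponential bounds of [1, 2] concern path-following methods on extremely ill-conditioned data. None of these results covers a randomized algorithm that chooses its scalings, right-hand sides and iterates freely.

This leaves open whether the best known exponent is the best possible one. We allow unlimited computation and randomization, and count products with the constraint operator and Newton systems solved to relative accuracy $\delta$. We prove that

$$\frac{\sqrt n}{(\log n)^{10}\log(n/\delta)}\tag{1.3}$$

such calls do not suffice to approximate (1.1) within a factor $\log n$, although the eigenvalues of $R$ lie in $[1/n,2n]$ (Theorem 4.4). For $\delta\le1/10$, the short-step method reaches accuracy $\epsilon$ with $O(\sqrt n\log\frac n\epsilon)$ calls. The bound (1.3) also holds for (1.2) when all scalings are balanced in the sense of Section 2 (Theorem 4.5). We prove nothing about LO or about $\delta=0$.

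The proof hides a chain of low-rank constraints in random subspaces. We show that projections onto these subspaces uncover the chain only one link at a time, and that few projections simulate a Newton system. Chain constructions go back to Nemirovski and Yudin ([9]), and random rotations were used against randomized algorithms in [20]. Likelihood ratio bounds for adaptive matrix-vector products appear in [14]. The simulation uses the splitting of Peaceman and Rachford ([11]).

Section 2 defines the generic algorithm. Section 3 constructs the hard instances and proves that the chain stays hidden. Section 4 derives the complexity results, and Section 5 lists open questions.

Our notation is as follows. We put $L:=\log n$ and $N:=\dim\mathcal E=n(n+1)/2-1$, and take $n$ sufficiently large. The norm $\|\cdot\|$ comes from the trace inner product, and $\|\cdot\|_2$ is the spectral norm. The orthogonal projection onto $\mathcal U$ is $\Pi_{\mathcal U}$, and $I$ denotes any identity. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(L^2)}$. Polynomially many such events hold together w.o.p. Implied constants never depend on the algorithm.

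## 2. Preliminaries

The primal slack of (1.1) is $(I+x,1,Rx)$. With $\mathcal M:=\{(x,0,Rx):x\in\mathcal E\}$, a primal-dual search direction solves

$$\Delta\mathbf x\in\mathcal M,\qquad\Delta\mathbf s\in\mathcal M^\perp,\qquad\mathbf H\Delta\mathbf x+\Delta\mathbf s=\mathbf r.\tag{2.1}$$

For the Nesterov–Todd (NT) direction ([10]), $\mathbf H$ is the barrier Hessian at the scaling point. The kernel function affects only $\mathbf r$. The compression of $\mathbf H$ to the last $N$ coordinates has the form $\sigma I+w\otimes w$. Eliminating $\Delta\mathbf s$ therefore gives

$$\big(H+R(\sigma I+w\otimes w)R\big)\Delta x=r_1+Rr_2.\tag{2.2}$$

For problem (1.2) the corresponding system is

$$\Delta x\in\mathcal L,\qquad H\Delta x-r_1\in\mathcal L^\perp.\tag{2.3}$$

We allow any positive definite operator $H$ on $\mathcal E$, any $\sigma>0$, and any $w,r_1,r_2\in\mathcal E$.

A *$\delta$-oracle* is a rule, possibly depending on earlier calls, that answers two kinds of calls.

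* Given the data of (2.2), it returns $\tilde x$ and $R\tilde x$ with $\|\tilde x-\Delta x\|_G\le\delta\|\Delta x\|_G$. Here $G$ is the operator of the system and $\|x\|_G^2:=\langle x,Gx\rangle$. For (2.3) it returns $\tilde x\in\mathcal L$ with the same guarantee for $G=H$.
* Given $y\in\mathcal E$, it returns $Ry$ and $R^{-1}y$ exactly. For (1.2) it returns $\Pi_{\mathcal L}y$.

```
Generic Randomized Algorithm

Input: the order n, the objective c, and a δ-oracle;
begin
  repeat
    choose a call as any measurable function of c,
      the earlier answers, and random bits;
    receive the answer;
  until the algorithm decides to stop;
  output a point x;
end
```

**Remark 2.1.** This scheme contains the inexact versions of large- and small-update methods for every kernel function, with any step sizes and correctors. Each right-hand side counts as one call.

For a constant $\Gamma\ge1$ we call $H$ *$\Gamma$-balanced* if its condition number is at most $n^\Gamma$ and, for some $\lambda>0$, at most $N/4$ of its eigenvalues lie outside $[\lambda/\Gamma,\Gamma\lambda]$.

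The usual short-step analysis ([13]) gives an upper bound in this model.

**Lemma 2.2.** *For $\delta\le1/10$, problem (1.1) can be solved to accuracy $\epsilon\le1$ with $O(\sqrt n\log\frac n\epsilon)$ calls.*

*Proof:* The barrier $F(x)=-\log\det(I+x)-\log(1-\|Rx\|^2)$ has parameter $n+1$. The Newton system of $F(x)-\langle c,x\rangle/\mu$ has the form (2.2). At $x=0$ and $\mu=10$ the Newton decrement is at most $1/10$.

If the decrement is $t\le1/5$, the returned step has local norm $\rho\le(1+\delta)t$. By self-concordance the next decrement is at most $\delta t/(1-\rho)+\rho^2/(1-\rho)^2\le1/8$. Dividing $\mu$ by $1+1/(20\sqrt{n+1})$ leaves it at most $1/5$. The objective error at such a point is $O(n\mu)$. □

We use the following standard facts ([5, 17]).

* **(F1)** If $e$ is uniform on the unit sphere of $\mathbb R^m$ and $\|y\|\le1$, then $\mathbb E\exp(t\langle e,y\rangle)\le\exp(t^2/2m)$. A nonnegative 1-Lipschitz function of $e$ differs from its root mean square by more than $t$ with probability at most $2\exp(-\Omega(mt^2))$. The sphere has an $\varepsilon$-net of size at most $(1+2/\varepsilon)^m$.
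* **(F2)** If $g$ is standard Gaussian, $\|Y\|\le1$ and $t\ge1$, then $|g^TYg-\operatorname{tr}Y|\ge t$ with probability at most $2\exp(-\Omega(t))$.
* **(F3)** The singular values of an $m\times m'$ standard Gaussian matrix, $m\ge m'$, lie within $\sqrt{m'}+t$ of $\sqrt m$ with probability at least $1-2\exp(-t^2/2)$.

Finally, principal angles show that $\|\Pi_{\mathcal U}\Pi_{\mathcal V}\|_2\le1/2$ implies

$$\|\Pi_{\mathcal U+\mathcal V}x\|^2\le2\|\Pi_{\mathcal U}x\|^2+2\|\Pi_{\mathcal V}x\|^2.\tag{2.4}$$

## 3. The hard instances

In this section we define a random instance and establish the properties needed for the complexity analysis. Put

$$T:=\Big\lfloor\frac{\sqrt n}{L^6}\Big\rfloor,\quad\kappa:=\frac1{\sqrt nL^3},\quad\eta:=n^{-10},\quad B:=\lceil4\log_2n\rceil,\quad d:=\Big\lfloor\frac N{B+1}\Big\rfloor.$$

For a unit vector $u\in\mathbb R^n$, the matrix $\gamma(u):=\sqrt{n/(n-1)}\,(uu^T-I/n)$ is a unit vector of $\mathcal E$. Take independent uniform unit vectors $u_i$ and independent standard Gaussian vectors $\zeta_i\in\mathcal E$, and set

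$$a_i:=\gamma(u_i)+\eta\zeta_i\quad(1\le i\le2T),\qquad\mathcal A_j:=\operatorname{span}(a_1,\dots,a_{2j}).$$

Let $h_1,\dots,h_{2T}$ be the Gram–Schmidt orthonormalization of the $a_i$, and let $h_j^\pm:=(h_{2j-1}\pm h_{2j})/\sqrt2$. Then $\mathcal A_T$ is the orthogonal sum of

$$\mathcal N:=\operatorname{span}\{h_j^+-h_{j+1}^-:j<T\},\qquad\mathcal P:=\operatorname{span}\big(\{h_j^++h_{j+1}^-:j<T\}\cup\{h_1^-,h_T^+\}\big).$$

Choose an orthogonal decomposition $\mathcal E=\mathcal E_0\oplus\dots\oplus\mathcal E_B$, with prescribed dimensions $d$ or $d+1$, uniformly subject to $\mathcal P\subset\mathcal E_0$ and $\mathcal N\subset\mathcal E_B$. Let $P_b:=\Pi_{\mathcal E_b}$ and $\lambda_b:=2^b/n^2$. The instances are

$$c:=h_1,\qquad Q:=\sum_b\lambda_bP_b,\qquad R:=Q^{1/2},\qquad\mathcal L:=\bigoplus_{b\le B/2}\mathcal E_b.\tag{3.1}$$

A subspace is *invariant* if every $P_b$ maps it into itself. By (F1) and (F2), w.o.p.

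$$\|\zeta_i\|\le n,\qquad|u_i^Tu_l|\le L/\sqrt n\quad(i\ne l).\tag{3.2}$$

**Lemma 3.1.** *If (3.2) holds, then:*

(i) *$\langle a_i,a_l\rangle=\delta_{il}+O(L^2/n)$, and the Gram matrix of the $a_i$ has eigenvalues in $[\frac12,2]$.*

(ii) *$P_ba_i=0$ unless $b\in\{0,B\}$, and $P_ba_i=\sum_lt_la_l$ with $\sum_l|t_l|=O(1)$.*

(iii) *Both problems have optimal value at least $\sqrt n$.*

(iv) *Every feasible $x$ of either problem satisfies $\|x\|\le n$ and $\langle c,x\rangle\le\langle a_{2T-1},x\rangle+O(TL^2)$.*

*Proof:* Part (i) follows from (3.2) and Gershgorin's theorem, which also give $\|\sum_iu_iu_i^T\|_2\le2$.

For (ii), every leading Gram submatrix has an inverse with absolute row sums at most 2. Hence

$$h_i=a_i+\sum_{l\le i}O(L^2/n)\,a_l,\tag{3.3}$$

and the same holds with $h$ and $a$ interchanged. Now (ii) follows from the definitions of $\mathcal P$ and $\mathcal N$.

For (iii), take $x=\sqrt n\sum_jh_{2j-1}$. Then $x\in\mathcal P$, $\|Rx\|^2=T/n$ and $\langle c,x\rangle=\sqrt n$. By (3.3), $x=\sqrt n\sum_it_ia_i$, where each $t_i$ is within $O(TL^2/n)$ of $0$ or $1$. So the least eigenvalue of $x$ is at least $-O(TL^2/\sqrt n)>-1$.

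For (iv), $I+x$ is positive semidefinite with trace $n$. Thus $\|x\|\le n$, $\langle a_i,x\rangle\ge-3$ and $\sum_i|\langle a_i,x\rangle|=O(n)$. By (3.3), $x_i:=\langle h_i,x\rangle$ equals $\langle a_i,x\rangle+O(L^2)$. Since $\|P_Bx\|\le1/n$ and $\mathcal N\subset\mathcal E_B$,

$$x_{2j+1}\ge x_{2j-1}+x_{2j}+x_{2j+2}-2/n\ge x_{2j-1}-O(L^2).$$

Summing over $j<T$ proves (iv). □

So a good solution must correlate with $a_{2T-1}$. The next two lemmas limit what can be learned about one such vector.

**Lemma 3.2.** *Let $z\in\mathcal E$ satisfy $\|z\|\le L\kappa$ and $\|z\|_2\le10/(nL^2)$. Let $u$ have density proportional to $\exp(\frac{n^2}2\langle z,\gamma(u)\rangle)$ on the unit sphere. Fix subspaces $\mathcal Y,\mathcal V\subset\mathcal E$ with $\dim\mathcal Y\le T$ and $\dim\mathcal V\ge d/4$. With probability $1-\exp(-\Omega(n\kappa))$,*

(i) *$\|\Pi_{\mathcal Y}\gamma(u)\|\le4\|\Pi_{\mathcal Y}z\|+\kappa/3$,*

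(ii) *$\|\Pi_{\mathcal V}\gamma(u)\|\ge\frac13\sqrt{d/N}$.*

*Proof:* The density is proportional to $\exp(u^TZu)$, where $Z=\frac{n^2}2\sqrt{\frac n{n-1}}\,z$ and $\|Z\|_2\le10n/L^2$.

For (i), we compare $u$ with a normalized Gaussian vector, as in [7]. By continuity there is $\nu$ with $|\nu-n|\le2\|Z\|_2$ such that $\Sigma:=(\nu I-2Z)^{-1}\succ0$ has trace 1. Then $\|\Sigma\|_2\le2/n$.

Let $g\sim N(0,\Sigma)$ and $\phi(u):=u^T\Sigma^{-1}u$. The densities of $u$ and $g/\|g\|$ are proportional to $e^{-\phi/2}$ and $\phi^{-n/2}$. Their ratio is proportional to $(\phi/n)^{n/2}e^{-(\phi-n)/2}$. This function is at most 1, and it is $\Omega(1)$ when $\phi=n+O(\sqrt n)$. By Chebyshev's inequality, $\phi(g/\|g\|)=n+O(\sqrt n)$ with probability at least $1/2$. So the density ratio is $O(1)$, and we may replace $u$ by $g/\|g\|$.

We have $\Sigma=\nu^{-1}I+2\nu^{-2}Z+4\nu^{-2}Z^2\Sigma$ and $\Pi_{\mathcal Y}I=0$. Hence

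$$\|\Pi_{\mathcal Y}\Sigma\|\le2\|\Pi_{\mathcal Y}z\|+O(\kappa/L).$$

By (F2) and a $\frac12$-net, $\|\Pi_{\mathcal Y}(gg^T-\Sigma)\|\le\kappa/8$ except with probability $2\cdot5^T\exp(-\Omega(n\kappa))$. Also $\|g\|^2\ge2/3$ except with probability $\exp(-\Omega(\sqrt n))$. On these events $\|\Pi_{\mathcal Y}\gamma(g/\|g\|)\|\le2\|\Pi_{\mathcal Y}(gg^T)\|$, and (i) follows.

For (ii), under the uniform law $\mathbb E\langle Y,\gamma(u)\rangle^2=\|Y\|^2/N$ for $Y\in\mathcal E$. So the 3-Lipschitz function $\|\Pi_{\mathcal V}\gamma(u)\|$ has root mean square at least $\frac12\sqrt{d/N}$. By (F1), (ii) fails with uniform probability $\exp(-\Omega(n/L))$. The given density is at most $\exp(20n/L^2)$, which proves (ii). □

Let $a=\gamma(u)+\eta\zeta$ be distributed as $a_i$. An *observation of length $m$* first records $\varrho:=\|a\|$. At stage $l=1,\dots,m$ it records a unit vector $e_l\perp e_1,\dots,e_{l-1}$ and the value $\beta_l:=\langle a,e_l\rangle$. Each stage has one of two types, fixed in advance.

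* At a *chosen* stage, $e_l$ is a function of the record so far.
* At a *random* stage, $\beta_l$ and any auxiliary data are first drawn from a law that depends only on the record so far. Then $e_l$ is drawn uniformly from the unit vectors orthogonal to $e_1,\dots,e_{l-1}$ with $\langle a,e_l\rangle=\beta_l$.

We write $z:=\sum_{l\text{ random}}\beta_le_l$.

**Lemma 3.3.** *Let $m\le10TL$. Let $\mathcal Y$ and $\mathcal V$ be functions of the record, with dimensions as in Lemma 3.2. Then w.o.p. the inequality $\|\beta\|\le L\kappa$ implies*

$$\|\Pi_{\mathcal Y}a\|\le4\|\Pi_{\mathcal Y}z\|+\kappa/2,\qquad\|\Pi_{\mathcal V}a\|\ge\tfrac14\sqrt{d/N}.$$

*Proof:* Define a reference law $\mathsf M$ on records, without using $a$. Draw $\varrho$ uniformly from $[\frac12,\frac32]$, and draw the values at chosen stages uniformly from $[-\frac12,\frac12]$. At a random stage draw $\beta_l$ and the auxiliary data as before, and draw $e_l$ uniformly from all unit vectors orthogonal to the earlier ones. The rules are extended arbitrarily to impossible records.

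Let $\varphi_l$ be the density of one coordinate of a uniform point on the sphere in $\mathbb R^{N-l+1}$ of squared radius $\varrho_l^2:=\varrho^2-\sum_{j<l}\beta_j^2$. For fixed $u,e_1,\dots,e_m$, let $f_u$ be the density of $(\|a\|,\langle a,e_1\rangle,\dots,\langle a,e_m\rangle)$. We claim that, on records with $|\varrho-1|<\frac12$ and $\|\beta\|<\frac12$, the true law given $u$ has $\mathsf M$-density

$$f_u(\varrho,\beta)\prod_{l\text{ random}}\varphi_l(\beta_l)^{-1}.\tag{3.4}$$

Suppose first that $a$ is a centered isotropic Gaussian vector, and let $f_0$ be the corresponding density. By induction, given the record, $a$ is uniform on the sphere determined by $\varrho$ and $\beta$. Indeed, a chosen stage only fixes one more coordinate, whose density is $\varphi_l$. At a random stage, $e_l$ and the unobserved part of $a$ form a uniform pair with a prescribed angle. So $e_l$ is uniform, and $a$ is again uniform given $e_l$. This gives (3.4) with $f_0$. Changing the law of $a$ multiplies the density of the record by the conditional mean of the density ratio of $a$, which is $f_u/f_0$. The claim follows.

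We may restrict attention to the event that $\|\zeta\|\le n$ and $\|\beta\|\le L\kappa$. On this event

$$|\varrho-1|\le n^{-9},\qquad\|\beta\|^2\le1/n,\qquad\|z\|^2\le\langle z,\gamma(u)\rangle+n^{-9}.$$

For fixed $e_l$, the values $\langle a,e_l\rangle$ have joint density at most $\eta^{-m}$. Given them, $(\|a\|^2-\|\beta\|^2)/\eta^2$ is noncentral chi-square and has density at most $\frac12$. Hence $f_u\le2\eta^{-m-2}$. Moreover,

$$\varphi_l(\beta_l)\ge(1-\beta_l^2/\varrho_l^2)^{N/2}\ge\exp\big(-(n^2/4+O(n))\beta_l^2\big).$$

So (3.4) is at most

$$O(\eta^{-m-2})\,e^{n^2\|z\|^2/4}\le O(\eta^{-m-2})\,W_u,\qquad W_u:=\exp\Big(\frac{n^2}2\langle z,\gamma(u)\rangle-\frac{n^2}4\|z\|^2\Big).\tag{3.5}$$

Since $N-m\ge n^2/2$, applying (F1) stage by stage gives

$$\mathbb E_{\mathsf M}\exp\big(t\langle z,Y\rangle-t^2\|z\|^2/n^2\big)\le1\qquad(\|Y\|\le1,\ t\in\mathbb R).\tag{3.6}$$

In particular $\mathbb E_{\mathsf M}W_u\le1$.

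By (3.6), for each unit $v\in\mathbb R^n$, the event that $\|z\|\le L\kappa$ and $|v^Tzv|\ge5/(nL^2)$ has $\mathsf M$-probability at most $2e^{-25n/4}$. A $\frac14$-net shows that records with $\|z\|\le L\kappa$ and $\|z\|_2>10/(nL^2)$ have $\mathsf M$-probability at most $2e^{-4n}$. The first bound in (3.5) is at most $e^n$, so these records are negligible under the true law too.

For each remaining record, the law of $u$ weighted by $W_u$ is the law in Lemma 3.2. By (3.5), the true probability that a conclusion of that lemma fails is at most

$$O(\eta^{-m-2})\,e^{-\Omega(n\kappa)}\,\mathbb E_{\mathsf M}\mathbb E_uW_u\le\exp\big(O(\sqrt n/L^4)-\Omega(\sqrt n/L^3)\big).$$

Since $\|a-\gamma(u)\|\le n^{-9}$, the lemma follows. □

We apply this to the following *projection game*. The player starts with $a_1,a_2$. At step $k\le T-2$ the player picks a unit vector

$$y_k\perp\mathcal A_k+\mathcal J_{k-1},\qquad\text{where }\mathcal J_k:=\operatorname{span}\{P_by_l:l\le k,\ 0\le b\le B\},$$

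and receives $P_0y_k,\dots,P_By_k$ and $a_{2k+1},a_{2k+2}$. After $k$ steps the player knows every $P_b$ on the invariant subspace

$$\mathcal K_k:=\mathcal J_k+\mathcal A_k+\mathbb Rh_{k+1}^-.$$

Hence one step suffices to compute all $P_by$ for an arbitrary $y$.

The law of the decomposition given the $a_i$ is equivariant under orthogonal maps of $\mathcal E$. By induction on the observed projections, its conditional law remains equivariant under the maps that fix all queries and answers so far. In particular, given the $a_i$ and the first $k$ steps, the induced decomposition of $(\mathcal A_T+\mathcal J_k)^\perp$ is uniform.

**Lemma 3.4.** *Fix a deterministic player and $k\le T-2$. Let $x\in\mathcal E$ and a subspace $\mathcal V$ with $\dim\mathcal V\ge d/4$ be determined by the first $k$ steps. Then w.o.p.*

(i) *$|\langle a_i,x\rangle|\le5L\kappa\|x\|$ for all $i>2k+2$,*

(ii) *$\|\Pi_{\mathcal V}\sum_{i>2k+2}t_ia_i\|=\Omega(\|t\|/\sqrt L)$ for all $t$.*

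*Proof:* Let $G_k$ be the event that (3.2) holds and

$$\sum_{l\le k}\langle a_i,y_l\rangle^2\le\kappa^2\ \text{ for all }i,\qquad\|P_by_l\|^2\ge\frac1{2B+2}\ \text{ for all }b\text{ and }l\le k.$$

We first show that w.o.p. $G_k$ implies $G_{k+1}$.

The vectors $P_by_l$ are mutually orthogonal. On $G_k$, Lemma 3.1 (ii) gives

$$\|\Pi_{\mathcal J_k}a_i\|^2=\sum_{b,\,l\le k}\frac{\langle P_ba_i,y_l\rangle^2}{\|P_by_l\|^2}=O(L\kappa^2).\tag{3.7}$$

Therefore any orthonormal basis $(v_j)$ of $\mathcal J_k$ satisfies

$$\sum_j\|\Pi_{\mathcal A_T}v_j\|^2=O(TL\kappa^2)\le n^{-1/2}.\tag{3.8}$$

Fix $i>2k+2$, condition on all $a_l$ with $l\ne i$, and let $\mathcal S$ be their span. Apply Gram–Schmidt first to these $a_l$, and then to the list

$$y_l,\ P_0y_l,\ \dots,\ P_{B-1}y_l\qquad(l=1,\dots,k).\tag{3.9}$$

This defines an observation of $a_i$ of length at most $10TL$. The stages coming from the $a_l$ and $y_l$ are chosen. The stages coming from $P_by_l$ are random, with the coordinates of $P_by_l$ in the new basis as auxiliary data.

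To see that these stages are random, note that the orthogonal maps fixing the earlier basis vectors act transitively on the values of $a_i$ consistent with the record. By equivariance, the law of the new value and coordinates depends only on the record. The maps that also fix $a_i$ show that the new basis vector is uniform as required. If a listed vector is dependent on the earlier ones, we substitute a fixed or uniform new direction, according to the type of the stage. By (3.8) this does not happen on $G_k$.

On $G_k$, (2.4), (3.7) and Lemma 3.1 (i) give

$$\|\beta\|^2=\|\Pi_{\mathcal S+\mathcal J_k}a_i\|^2=O(TL^4/n^2+L\kappa^2)\le L^2\kappa^2.\tag{3.10}$$

Let $(v_j)$ be the orthonormalization of (3.9) alone, and let $e_j$ be the corresponding vectors of the observation. Then $\langle e_j,v_j\rangle$ is the distance from $v_j$ to $\mathcal S+\operatorname{span}(v_1,\dots,v_{j-1})$. By (2.4),

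$$\|e_j-v_j\|^2\le2\big(1-\langle e_j,v_j\rangle^2\big)\le4\|\Pi_{\mathcal S}v_j\|^2.$$

Take $\mathcal Y:=\operatorname{span}(y_1,\dots,y_{k+1})$. At random stages $v_j\perp\mathcal Y$, so (3.8) gives $\|\Pi_{\mathcal Y}z\|\le2n^{-1/4}\|\beta\|\le\kappa/8$. Lemma 3.3 now gives $\|\Pi_{\mathcal Y}a_i\|\le\kappa$ w.o.p. For $i\le2k+2$ we have $\langle a_i,y_{k+1}\rangle=0$. This proves the first condition of $G_{k+1}$.

By that condition and (2.4), the component of $y_{k+1}$ in $\mathcal A_T+\mathcal J_k$ has norm $o(1)$. The decomposition of the complement is uniform, with dimensions $d-O(TL)$. So (F1) gives the second condition. Hence all $G_k$ hold w.o.p.

For (i), apply Lemma 3.3 and (3.10) with $\mathcal Y=\mathbb Rx$.

For (ii), consider the matrix $(\langle a_i,\Pi_{\mathcal V}a_l\rangle)_{i,l>2k+2}$. By Lemma 3.3 its diagonal entries are $\Omega(1/L)$. Taking $\mathcal Y=\mathbb R\,\Pi_{\mathcal V}a_l$ in the observation of $a_i$ bounds each other entry by $6L\kappa$ in absolute value. Since $12TL\kappa\le12L^{-8}$, Gershgorin's theorem proves (ii). □

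## 4. Complexity analysis

In this section we simulate Newton systems in the projection game and derive the lower bounds. We first show that no subspace chosen by the player aligns with the unknown part of the decomposition.

**Lemma 4.1.** *Let $k\le T-2$. Let a subspace $\mathcal U\subset\mathcal K_k^\perp$ and a set $\mathcal I\subset\{0,\dots,B\}$ be determined by the first $k$ steps, and put $\mathcal F:=\bigoplus_{b\in\mathcal I}\mathcal E_b$. Suppose that $\{0,B\}\not\subset\mathcal I$ and $\dim\mathcal U+\dim\mathcal F\le N-d/3$. Then w.o.p.*

$$\operatorname{dist}(x,\mathcal F)=\Omega(L^{-3/2})\|x\|\qquad\text{for all }x\in\mathcal U.$$

*Proof:* Put $\mathcal W:=(\mathcal A_T+\mathcal J_k)^\perp$. Given the $a_i$ and the first $k$ steps, $\mathcal F\cap\mathcal W$ is a uniform subspace of $\mathcal W$. Its codimension is at least $\dim\mathcal U+d/4$. Write it as the kernel of a Gaussian matrix. By (F3), w.o.p. this matrix has norm $O(\sqrt N)$, and its restriction to $\Pi_{\mathcal W}\mathcal U$ has least singular value $\Omega(d/\sqrt N)$.

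Let $x\in\mathcal U$ be a unit vector and $\varepsilon:=\operatorname{dist}(x,\mathcal F)$. Since $\mathcal W$ is invariant, we obtain $\|\Pi_{\mathcal W}x\|=O(L\varepsilon)$. Thus $f:=\Pi_{\mathcal F}(x-\Pi_{\mathcal W}x)$ satisfies $\|x-f\|=O(L\varepsilon)$.

We have $\mathcal W^\perp=\mathcal K_k+\mathcal T$, where $\mathcal T:=\operatorname{span}(h_{k+1}^+,h_{k+2}^\pm,\dots,h_T^\pm)$ is invariant. Hence $f=\Pi_{\mathcal K_k^\perp}f'$ for some $f'\in\mathcal T\cap\mathcal F$. This $f'$ lies in $\mathcal P$ or in $\mathcal N$, so its coefficients on $h_{k+1}^+$ and $h_{k+2}^-$ have equal absolute value. It follows that $\operatorname{dist}(f',\mathcal A_{k+1})\ge\|f\|/\sqrt2$. By Lemma 3.1 (i),

$$f'\in\sum_{i>2k+2}t_ia_i+\mathcal A_{k+1}\quad\text{with }\|t\|\ge\|f\|/2.$$

The subspace $\mathcal V:=(\mathcal U+\mathcal J_k+\mathcal A_{k+1})^\perp$ has dimension at least $d/4$, and $\Pi_{\mathcal V}x=0$. By Lemma 3.4 (ii),

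$$O(L\varepsilon)\ge\|\Pi_{\mathcal V}f\|=\|\Pi_{\mathcal V}f'\|=\Omega(\|f\|/\sqrt L).$$

Since $\|f\|\ge1-O(L\varepsilon)$, the lemma follows. □

Fix $\Gamma\ge1$. For a self-adjoint operator $0\preceq D\preceq I$, let $D_+$ and $D_-$ be its spectral subspaces for eigenvalues above $\Gamma/(1+\Gamma)$ and below $1/(1+\Gamma)$, respectively.

**Lemma 4.2.** *Let $0\preceq A,D\preceq I$ and $0<\alpha\le1$. Suppose that, for both signs, $\operatorname{dist}(x,A_\pm)\ge\alpha\|x\|$ for all $x\in D_\pm$. Then the singular values of*

$$M:=(I-A)D+A(I-D)$$

*lie between $\Omega(\alpha^2/\Gamma)$ and $1$.*

*Proof:* The upper bound follows from $2M=I-(2A-I)(2D-I)$.

For a unit vector $\xi$, put $x:=D\xi$, $s:=(I-D)\xi$, $v:=x-s$ and $\varepsilon:=\|M\xi\|$. Then $\|v\|\le1$ and

$$x=Av+M\xi,\qquad s=-(I-A)v+M\xi.$$

Computing $\langle x,s\rangle$ in two ways gives

$$\langle\xi,D(I-D)\xi\rangle+\langle v,A(I-A)v\rangle\le2\varepsilon.$$

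For $0\le t\le\Gamma/(1+\Gamma)$ we have $t^2\le\Gamma t(1-t)$. So $x$ is within $O(\sqrt{\Gamma\varepsilon})$ of both $D_+$ and $A_+$. In the same way, $s$ is that close to both $D_-$ and $A_-$. Therefore $1\le\|x\|+\|s\|=O(\sqrt{\Gamma\varepsilon}/\alpha)$. □

**Lemma 4.3.** *Consider a system (2.2), or a system (2.3) with $\Gamma$-balanced $H$, whose data are determined by the earlier steps of the game. If enough steps remain, then with $O(L^3\log\frac n\delta)$ further steps the player computes an answer that is w.o.p. valid for a $\delta$-oracle. For (2.3) the implied constant depends on $\Gamma$.*

*Proof:* For (2.2), two steps give $Rw$ and $Rr_2$. After division by $\sigma$, the operator of the system is $Q$ plus a known positive definite operator.

Let $\mathcal K$ be the current subspace $\mathcal K_k$. It is invariant, and $Q$ is known on it. Eliminating the $\mathcal K$-component of $\Delta x$ leaves a system

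$$(Q+H')x'=r'\qquad\text{on }\mathcal K^\perp,$$

with $H'\succeq0$ and $r'$ known. Back substitution preserves the energy norm of the error, and the energy norm of $x'$ is at most that of $\Delta x$. So it suffices to solve the reduced system to relative accuracy $\delta$.

Let $n_b$ be the number of eigenvalues of $H'$ below $\lambda_b$. Let $b$ be the least index with $b<B$ and $n_b+(b+\frac12)d\ge N$, or let $b=B$ if there is none. On $\mathcal K^\perp$ put

$$\lambda:=\lambda_b,\qquad A:=\lambda(\lambda I+Q)^{-1},\qquad D:=\lambda(\lambda I+H')^{-1}.$$

We check the hypothesis of Lemma 4.2 with $\Gamma=2$.

* If $b\le1$, then $A_+=0$. Otherwise $A_+\subset\mathcal E_0\oplus\dots\oplus\mathcal E_{b-2}$, a space of dimension at most $(b-1)(d+1)$, and $\dim D_+=n_{b-1}<N-(b-\frac12)d$.
* If $b=B$, then $A_-=0$. Otherwise $A_-\subset\mathcal E_{b+1}\oplus\dots\oplus\mathcal E_B$, a space of dimension at most $N-(b+1)d$, and $\dim D_-\le(b+\frac12)d$.

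In both nontrivial cases Lemma 4.1 applies. So w.o.p. the least singular value of $M$ is $\Omega(L^{-3})$.

Put $x_0:=(\lambda_BI+H')^{-1}r'$. Its residual is $r'':=(\lambda_BI-Q)x_0$, and

$$\|r''\|\le\sqrt{\lambda_B}\,\|x_0\|_{\lambda_BI+H'}\le\sqrt{\lambda_B}\,\|x'\|_{Q+H'}.$$

Since $A(Q+H')D=\lambda M$, we have $x'=x_0+D\xi$, where $M\xi=Ar''/\lambda$. Also $\|Dv\|_{Q+H'}^2\le2\lambda_B\|v\|^2$ for every $v$, and $\lambda_B/\lambda\le2n^4$. Hence it suffices to find $\xi$ with relative Euclidean error $\delta n^{-5}$.

The conjugate gradient method for $M^TM$ does this in $O(L^3\log\frac n\delta)$ iterations. Each iteration applies $A$ twice, and each application takes one step. One last step gives $R\tilde x$.

For (2.3), minimize $\frac12\langle x,Hx\rangle-\langle r_1,x\rangle$ over the component in $\mathcal L\cap\mathcal K$. This leaves a known quadratic on $\mathcal K^\perp$, with data $H'$ and $r'$, to be minimized over $\mathcal L\cap\mathcal K^\perp$. The operator $H'$ is a Schur complement of a compression of $H$. By interlacing it is $\Gamma$-balanced with the same $\lambda$.

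Put $A:=\Pi_{\mathcal L}$ and $D:=\lambda(\lambda I+H')^{-1}$. Then $\dim D_\pm\le N/4$, while $\mathcal L$ and $\mathcal L^\perp$ have dimension $(\frac12+o(1))N$. Lemmas 4.1 and 4.2 again give least singular value $\Omega(L^{-3})$.

If $M\xi=Ar'/\lambda$, then $(I-A)D\xi=0$ and $AH'D\xi=Ar'$. So $D\xi$ solves the reduced system. We compute $\tilde\xi$ as before and use $AD\tilde\xi\in\mathcal L$. Both $\|D^{-1}\|_2$ and the condition number of $H'$ are $n^{O(\Gamma)}$, so relative error $\delta n^{-O(\Gamma)}$ in $\xi$ suffices. □

**Theorem 4.4.** *Let $n$ be sufficiently large and $0<\delta<1$. There is a random pair, consisting of an instance of (1.1) with $n^{-1}I\preceq R\preceq2nI$ and a $\delta$-oracle for it, with the following property. For every randomized algorithm that makes at most*

$$\frac{\sqrt n}{(\log n)^{10}\log(n/\delta)}$$

*calls, with probability at least $1-1/n$ the optimal value is at least $\sqrt n$, while the output is infeasible or has value at most $\sqrt n/\log n$.*

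*Proof:* Take the instance (3.1). The oracle runs the projection game. It answers a product with one step, and a Newton system by Lemma 4.3. If a computed answer is not valid, or the steps are exhausted, it returns the exact answer instead. Thus it is always a $\delta$-oracle.

Fix the random bits of the algorithm. Feeding it the computed answers, valid or not, defines a deterministic player who uses $O(\sqrt n/L^7)\le T-2$ steps. By Lemma 4.3, w.o.p. all these answers are valid, and then the player's run is the true run.

The player's output $x$ is determined by at most $T-2$ steps. By Lemmas 3.1 (iv) and 3.4 (i), w.o.p. it is infeasible or satisfies

$$\langle c,x\rangle\le5L\kappa n+O(TL^2)=O(\sqrt n/L^2)\le\sqrt n/L.$$

Lemma 3.1 (iii) bounds the optimal value. Averaging over the random bits proves the theorem. □

**Theorem 4.5.** *Fix $\Gamma\ge1$. For $n$ sufficiently large in terms of $\Gamma$, the conclusion of Theorem 4.4 holds for a random instance of the SDO problem (1.2) and every randomized algorithm that uses only $\Gamma$-balanced operators $H$.*

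*Proof:* Repeat the preceding proof with $\mathcal L$ from (3.1) and the second case of Lemma 4.3. □

**Remark 4.6.** Let $\delta=n^{-C}$ for a constant $C>0$. By Lemma 2.2 and Theorem 4.4, solving (1.1) to accuracy $\epsilon=1$ takes $\sqrt r$ calls in the worst case, up to powers of $\log r$, with or without randomization. The lower bound remains $r^{1/2-o(1)}$ for $\delta=\exp(-n^{o(1)})$.

**Remark 4.7.** The NT scalings of large-update methods are balanced until half of the optimal value is reached. Let $X=I+x$ and $S$ be strictly feasible for (1.2) and its dual, and let $v_i$ be the eigenvalues of $V:=(X^{1/2}SX^{1/2}/\mu)^{1/2}$. Suppose that

$$\sum_i(v_i^2+v_i^{-1})=O(n).$$

This follows from $\sum_i\psi(v_i)=O(n)$ for the kernel of [4], because for $p\ge e$ and $q\ge1$

$$\psi(t)=\frac{(\log p)(t^2-1)}2+\frac{p^{q(1/t-1)}-1}q\ge\frac{t^2}2+\frac1t-\frac32.$$

We have $\operatorname{tr}X=n$, and the dual objective is $\operatorname{tr}S=\langle X,S\rangle+\langle c,x\rangle$. If $\langle c,x\rangle$ is at most half of the optimal value, then $\operatorname{tr}S\le2\langle X,S\rangle=O(n\mu)$.

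The NT scaling point satisfies $\sqrt\mu\,W=X^{1/2}V^{-1}X^{1/2}$. By the trace bounds and Weyl's product inequality, the $j$th largest eigenvalue of $\sqrt\mu\,W$ is $O(n^2/j^2)$. The same holds for its inverse, with $S/\mu$ in place of $X$. Hence the compression of $Y\mapsto W^{-1}YW^{-1}$ to $\mathcal E$ is $\Gamma$-balanced for a constant $\Gamma$.

## 5. Concluding remarks

Starting from the kernel-based bounds of [3, 4, 12], we have shown that their exponent $1/2$ is optimal for symmetric cone optimization among all randomized algorithms that access the constraints through a $\delta$-oracle with inverse polynomial $\delta$. For SDO the same lower bound holds for balanced scalings.

Three extensions remain open here: exact Newton systems, unbalanced scalings in SDO, and the factor $\log\frac1\epsilon$. The construction also does not apply to LO, because it needs each link of the chain to hide a whole direction in $\mathbb R^n$. Whether randomization lowers the total number of Newton systems for LO is a natural next question.
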